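# Matchings, Majority Votes, and Paths to Popularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=(A\cup B,E)$ be a bipartite graph on $n$ vertices, each with strict preferences over its neighbors. A *voting path* is a sequence of matchings, each of which wins an election against the one before it. Popular matchings always exist in $G$, but some matchings may have no voting path to any of them. We show that this failure is governed by Kavitha's supporting and fairly popular matchings. Call a matching *contested* if it is supporting but not fairly popular.

In every instance, one of two things happens. Either every matching has a voting path of length $O(n)$ to a popular matching, or the majority digraph has exactly one terminal component besides the popular matchings, and it contains every contested matching. When the sizes of popular matchings differ by at most one, as with complete lists, this component is precisely the set of contested matchings, and any other matching reaches a popular one in at most four elections.

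Deciding which alternative holds is NP-complete, even for complete lists. The reduction also shows that deciding if a voting path of length at most three exists among maximum matchings is NP-complete; length two is known to be tractable.

## 1 Introduction

A *marriage instance* is a bipartite graph $G=(A\cup B,E)$ on $n$ vertices in which each vertex ranks its neighbors strictly and regards being unmatched as worst. For matchings $M$ and $N$, let $\Delta(M,N)$ be the number of vertices that prefer $M$ minus the number that prefer $N$. We say $M$ *defeats* $N$ if $\Delta(M,N)>0$, and they *tie* if $\Delta(M,N)=0$. A matching is *popular* if nothing defeats it. Stable matchings are popular [8], so popular matchings exist.

A popular matching cannot be voted out once it is in place. We ask whether it can be voted in.

**Definition 1.** Write $N\to M$ if $M$ defeats $N$. These arcs form the *majority digraph*, and its directed paths are *voting paths*. A matching is *stranded* if it has no voting path to a popular matching. A *trap* is a strongly connected component with no outgoing arc, other than a single popular matching.

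Two related questions have positive answers. Roth and Vande Vate [14] showed that a stable matching can always be reached by satisfying blocking pairs. Abraham and Kavitha [1] showed that when only one side votes, two elections lead to a popular matching whenever one exists. When both sides vote, Bhattacharya et al. [2] showed that stranded matchings can occur.

**Example 1.** Take vertices $a_i,b_j$ with indices in $\mathbb Z_3$, and give the edge $(a_i,b_j)$ the type $j-i\in\{0,1,2\}$. Each $a_i$ prefers lower types and each $b_j$ prefers higher types. The three perfect matchings of constant type are stable. The other three are $N_k=\{(a_i,b_{k-i}):i\in\mathbb Z_3\}$. The only matching that defeats $N_k$ is $N_{k-1}$, so these three form a trap.

To explain such examples we use two notions that Kavitha [12] introduced for a different purpose, namely optimizing over a relaxation of popularity. A lottery $\Pi$ over matchings is *popular* if its expected margin $\Delta(\Pi,N)$ is nonnegative for every matching $N$. A matching is *supporting* if it lies in the support of a popular lottery. It is *fairly popular* if no supporting matching defeats it. Fairly popular matchings are supporting [12].

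**Definition 2.** A matching is *contested* if it is supporting but not fairly popular.

### 1.1 Our main results

Let $r$ be the difference between the largest and smallest sizes of a popular matching in $G$.

**Theorem 1.** *Every marriage instance satisfies exactly one of the following.*

* **(A)** *Every matching has a voting path to a popular matching. There is such a path of length at most $2n+3$, and of length at most $10$ if $r\ge2$.*
* **(B)** *There is exactly one trap. Contested matchings exist, and all of them lie in this trap. No stranded matching loses an election by more than four votes.*

Thus one contested matching decides the matter for the whole instance: if it can reach a popular matching, then every matching can.

The description becomes exact when $r\le1$. This covers all instances with complete lists, where stable matchings have maximum size and so $r=0$.

**Theorem 2.** *Suppose $r\le1$. Every matching that is not contested has a voting path of length at most $4$ to a popular matching, and of length at most $3$ if it is not supporting. Under (B), the stranded matchings are exactly the contested ones, and every election that one of them loses is lost by two votes.*

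Theorem 1 also describes the long-run behavior of majority voting. The union of the terminal components, known as the Schwartz set, consists of the popular matchings and at most one trap. Suppose the current matching is repeatedly replaced by a uniformly random matching that defeats it. Then with probability $1$ the process stops at a popular matching or enters that trap.

### 1.2 Our other results

Although there are only two alternatives, it is hard to tell them apart. A *popular maximum matching* is a maximum matching that no maximum matching defeats.

**Theorem 3.** *The following problems are NP-complete, and they remain so for complete lists.*

1. *Given a marriage instance, decide if (A) holds.*
2. *Given an instance with $r\le1$ and a matching $N$, decide if $N$ has a voting path to a popular matching.*
3. *Given an instance and a maximum matching $N$, decide if a voting path of length at most $3$, consisting of maximum matchings, leads from $N$ to a popular maximum matching.*

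*The third problem is also NP-hard without the length bound.*

The hypothesis $r\le1$ in Theorem 2 cannot be dropped. The following instance has $r=2$.

$$\begin{array}{llll}
a:\ b\succ v & a':\ b'\succ b\succ v'\succ v & u:\ b\succ b' & u':\ b\\
b:\ a'\succ a\succ u'\succ u & b':\ a'\succ u & v:\ a'\succ a & v':\ a'
\end{array}$$

Consider the matchings
$$M_1=\{av,ub,a'b'\},\quad M_2=\{av,u'b,a'b'\},\quad M_3=\{ab,a'v,ub'\},$$
$$M_4=\{ab,a'v',ub'\},\quad Y=\{av,a'b,ub'\}.$$
A direct check shows that the arcs leaving them are $M_1\to M_2\to M_3\to M_4\to M_1$, $M_4\to Y$, $Y\to M_1$ and $Y\to M_2$. So they form a trap. The uniform lottery on $M_1,M_3$ is popular and defeats $Y$. Hence this trap contains a matching that is not supporting.

### 1.3 Related results

The closest work is [2, 12, 13]. The first of these shows that stranded matchings exist, and we make no claim of novelty for Example 1. The second shows that it is NP-complete to decide if a given matching is defeated by a popular matching. That is the voting path problem for length one.

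Recently, Kavitha [13] studied voting paths among maximum matchings and gave a polynomial-time algorithm for paths of length at most two. Theorem 3 shows that this cannot be extended to length three unless P = NP. To our knowledge, neither the structure of traps nor the complexity of unbounded voting paths was known for marriage instances.

Brandt et al. [4] characterized the top cycle in house allocation. Only one side votes in their model, and their paths may use tied elections.

### 1.4 Our techniques

A stable matching defeats every matching that leaves both ends of an edge unmatched. So if a challenger still wins after one of its edges is deleted, two elections lead to stability. This forces the margins along a long shortest voting path to be very small.

For $r\ge2$ (Section 3), we combine this with a parity rule: a margin is odd exactly when the two matchings share an odd number of matched vertices. This produces a family of matchings that every stranded matching must reach.

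For $r\le1$ (Section 4), all margins between supporting matchings are even. Here we lay out a popular fractional matching on intervals, an idea of Teo and Sethuraman [15] that Huang and Kavitha [10] adapted to popularity. The main technical step is Lemma 12. It says that if a contested matching loses only narrowly, then two supporting matchings that tie with it and with its supporting challengers must tie with each other.

The hardness proof (Section 5) combines Example 1 with the forbidden-pairs construction of Gabow, Maheshwari and Osterweil [7].

## 2 Short Paths to a Stable Matching

Let $V(M)$ be the set of vertices matched by $M$. Let $d(N)$ be the length of a shortest voting path from $N$ to a popular matching, with $d(N)=\infty$ if $N$ is stranded. If $N\to L$, then $d(L)\ge d(N)-1$.

For an edge $e=(a,b)$, let $\mathsf{wt}_N(e)\in\{0,\pm2\}$ be the sum of the votes of $a$ and $b$ for $e$ against their assignments in $N$. Thus $e$ *blocks* $N$ if and only if $\mathsf{wt}_N(e)=2$. We have
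$$\Delta(M,N)=\sum_{e\in M}\mathsf{wt}_N(e)-|V(N)\setminus V(M)|.\tag{1}$$
Two consequences will be used throughout.

* **Linearity.** $\Delta(M,N)$ is an affine function of the incidence vector of $M$. In particular, the changes caused by switching disjoint alternating paths and cycles add up.
* **Parity.** $\Delta(M,N)\equiv|V(M)\cap V(N)|\pmod 2$.

Fix a stable matching $S$ and call the vertices of $V(S)$ *stable*. Every edge has a stable endpoint, and $S$ is a smallest popular matching [9]. Let $E_p$ be the set of edges that lie in supporting matchings. We use three known facts.

**Fact 1** ([12, Theorem 2]). *A matching is supporting if and only if it matches all stable vertices and is contained in $E_p$. This holds if and only if it ties with every popular lottery.*

**Fact 2** ([5], [6, Theorem 7]). *There is a largest popular matching $D$ with a vector $\alpha$ such that $\alpha_v=\pm1$ on $V(D)$, $\alpha_v=0$ elsewhere, $\sum_v\alpha_v=0$, and $\alpha_a+\alpha_b\ge\mathsf{wt}_D(a,b)$ for every edge $(a,b)$.*

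**Fact 3** ([12, Section 2.1]). *If $N$ is not supporting, there are matchings $P_0,P_1$ with $V(P_0)=V(P_1)$ such that the uniform lottery on $P_0,P_1$ is popular, $P_0$ defeats $N$, and no matching $L$ with $V(L)\subseteq V(P_0)$ defeats $P_0$.*

In the notation of [12], $P_0$ and $P_1$ are the two halves of a popular matching of the doubled graph $H$ that defeats the double of $N$. The last property holds because replacing $P_0$ by $L$ gives a matching of $H$.

Fix $D$ as in Fact 2, so that $r=|D|-|S|$. Call a matching *neutral* if it ties with both $S$ and $D$. Supporting matchings are neutral, and so is every $N$ with $d(N)\ge2$.

**Lemma 1.** *$S$ defeats every matching that leaves a stable vertex unmatched, and $D$ defeats every matching that matches a vertex outside $V(D)$. Hence a neutral matching $N$ satisfies $V(S)\subseteq V(N)\subseteq V(D)$.*

*Proof.* The first claim follows from (1), since $\mathsf{wt}_S\le0$.

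For the second, (1) and Fact 2 give $\Delta(N,D)\le\sum_v\alpha_v=0$. The inequality is strict if $N$ has an edge whose constraint is slack. Consider an edge $(u,v)$ with $u\notin V(D)$. Its weight is $0$ or $2$ and is at most $\alpha_v$, so it is $0$. Hence $v\in V(D)$ and $\alpha_v=1$, and the constraint is slack. ∎

**Lemma 2.** *We have $d(N)\le2$ if some matching $L$ satisfies one of the following:*

* *(a) $\Delta(L,N)\ge5$;*
* *(b) $\Delta(L,N)\ge3$ and some edge of $L$ does not block $N$;*
* *(c) $\Delta(L,N)\ge2$ and $|L|>|N|$.*

*Proof.* By Lemma 1, it suffices to defeat $N$ with a matching that leaves both ends of some edge unmatched.

Suppose we delete an edge $e$ from $L$. The vote of an endpoint drops by $0$ if it prefers $N$ to $e$. It drops by $1$ if $e\in N$ or the endpoint is unmatched in $N$, and by $2$ otherwise. So the deletion costs at most $4$ votes, and at most $2$ if $e$ does not block $N$. This proves (a) and (b).

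For (c), we may assume that $N$ matches all stable vertices. Let $P$ be an $N$-augmenting path in $N\oplus L$. Its ends are not stable, so it has two distinct end edges. If an end edge does not block $N$, deleting it from $L$ costs $1$. If $P$ has an edge of weight $-2$, deleting that edge costs $0$. Otherwise $N\oplus P$ defeats $N$ by at least $4$, and deleting an end edge from $N\oplus P$ costs $3$. ∎

The next lemma is a standard observation about symmetric zero-sum games.

**Lemma 3.** *Suppose a lottery ties with every matching in its support. Then every arc of the majority digraph between two matchings in the support lies on a directed cycle within the support.*

*Proof.* Let $p$ be the lottery, and give the arc $N\to M$ the value $p_Np_M\Delta(M,N)$. The net flow out of $N$ is $p_N\Delta(p,N)=0$. So these values form a positive circulation. ∎

Any two supporting matchings lie in the support of a common popular lottery. Hence:

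$(\ast)$ *If two supporting matchings do not tie, then both are contested and each has a voting path to the other.*

## 3 Popular Matchings Whose Sizes Differ by at Least Two

We prove Theorem 1 for $r\ge2$ in this section. Let $U=V(D)\setminus V(S)$. Call a matching $M$ *bare* if $V(M)=V(S)$ and *full* if $V(M)=V(D)$.

**Lemma 4.**

* *(i) If $N$ is not full and a full matching defeats it, then $d(N)\le2$.*
* *(ii) If $N$ is bare, then $d(N)\le2$.*
* *(iii) If $d(N)\ge3$, then some matching that is not full defeats $N$.*

*Proof.* In each part assume $d(N)\ge3$. Then $N$ and all matchings that defeat it are neutral.

(i) By parity, the full matching wins by at least $2$. This contradicts Lemma 2(c).

(ii) Let $L$ defeat $N$. Since $\Delta(D,N)=0$, some component $K$ of $D\oplus L$ gives a matching $W=D\oplus K$ that defeats $N$. We have $V(W)\supseteq V(L)\supseteq V(N)$, so the margin is even. Also $|W|\ge|D|-1>|N|$. This again contradicts Lemma 2(c).

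(iii) Let $L$ defeat $N$. Since $\Delta(S,N)=0$, some component $K$ of $S\oplus L$ gives a matching $S\oplus K$ that defeats $N$. Its size is at most $|S|+1<|D|$. ∎

In particular, if $N$ is not full and $d(N)\ge4$, then no bare or full matching defeats $N$.

### 3.1 Matchings that can always be reached

The graph $S\oplus D$ consists of $r$ augmenting paths $Q_1,\dots,Q_r$ and possibly some cycles. The ends of these paths are the vertices of $U$. Include all the cycles in $Q_1$. For $\Lambda\subseteq[r]$, let
$$H_\Lambda=S\oplus\bigcup_{i\in\Lambda}Q_i,\qquad H_i=H_{\{i\}}.$$
As incidence vectors, $H_\Lambda+H_{\Lambda^c}=S+D$. Since $S$ and $D$ are popular, every $H_\Lambda$ is neutral. For neutral $N$, linearity gives
$$\Delta(H_\Lambda,N)=\sum_{i\in\Lambda}\Delta(H_i,N)=-\Delta(H_{\Lambda^c},N).\tag{2}$$

A neutral matching is *active* if it fails to tie with some $H_i$. A matching is *unpaired* if it matches exactly one end of some $Q_i$. By parity, a neutral unpaired matching is active. A neutral matching that is not unpaired has the same vertex set as some $H_\Lambda$.

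**Lemma 5.** *Let $L$ be neutral with $V(L)=V(H_\Lambda)$. Then $L+H_{\Lambda^c}=M_1+M_2$ for neutral matchings $M_1,M_2$ such that either both are unpaired, or one is bare and the other is full.*

*Proof.* The ends of the paths in $L\oplus H_{\Lambda^c}$ are exactly the vertices of $U$. Suppose some path has one end in $V(L)$ and the other in $V(H_{\Lambda^c})$. Switching it in both matchings makes both unpaired. If there is no such path, switch all paths that have both ends in $V(L)$. This gives a bare matching and a full one.

Finally, $\Delta(S,M_1)+\Delta(S,M_2)=0$ and both terms are nonnegative, so both vanish. The same holds for $D$. ∎

**Lemma 6.** *Suppose $N$ is not full and $d(N)\ge5$. Then active matchings exist, and each can be reached from $N$ in at most $5$ steps.*

*Proof.* We first find an active matching $X$ that equals $N$ or defeats $N$. Suppose $N$ is not active, and let $L$ defeat $N$. If $L$ is unpaired, take $X=L$. Otherwise apply Lemma 5 to $L$. By (2),
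$$\Delta(M_1,N)+\Delta(M_2,N)=\Delta(L,N)>0.$$
So some $M_j$ defeats $N$. It is neither bare nor full, so it is unpaired, and we take $X=M_j$. In all cases $d(X)\ge4$.

Let $\delta_i=\Delta(H_i,X)$. These numbers sum to $0$ and are not all zero. Call $\Lambda$ *positive* if $\sum_{i\in\Lambda}\delta_i>0$. For positive $\Lambda$ we have $X\to H_\Lambda$. Since $d(H_\Lambda)\ge3$, some neutral matching $L'$ defeats $H_\Lambda$, and then $L'\to H_{\Lambda^c}$ by (2). So both $H_\Lambda$ and $H_{\Lambda^c}$ are within $3$ steps of $X$.

Let $W$ be active and put $\varepsilon_i=\Delta(W,H_i)$, so that $\sum_i\varepsilon_i=0$. We claim that $\sum_{i\in\Lambda}\varepsilon_i\ne0$ for some positive $\Lambda$. Suppose not, and fix $j$ with $\delta_j>0$.

* If $\delta_i>0$, the set $\{i\}$ shows that $\varepsilon_i=0$.
* If $\delta_i=0$, the set $\{i,j\}$ then shows that $\varepsilon_i=0$.
* If $\delta_i<0$, the set $[r]\setminus\{i\}$ shows that $\varepsilon_i=0$.

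This contradicts that $W$ is active, and proves the claim. By (2), $W$ defeats $H_\Lambda$ or $H_{\Lambda^c}$. So $W$ is within $4$ steps of $X$. ∎

**Lemma 7.** *If $N$ is not full and not stranded, then $d(N)\le9$.*

*Proof.* Suppose $N=N_0\to N_1\to\cdots$ is a shortest voting path to a popular matching and has length at least $10$. Then $N_i$ cannot be reached from $N$ in fewer than $i$ steps. So $N_6,N_7,N_8$ are neutral and, by Lemma 6, not active. By Lemma 4(i) and induction, $N_6$ is not full. Also $d(N_6)\ge4$.

Apply Lemma 5 to $N_7$. By (2),
$$\Delta(M_1,N_6)+\Delta(M_2,N_6)=\Delta(N_7,N_6)>0,$$
$$\Delta(N_8,M_1)+\Delta(N_8,M_2)=\Delta(N_8,N_7)>0.$$
The first inequality excludes the case where one of $M_1,M_2$ is bare and the other is full. So both are active, and hence within $5$ steps of $N$. The second inequality then puts $N_8$ within $6$ steps of $N$, a contradiction. ∎

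If no matching is stranded, Lemmas 4(iii) and 7 give $d(N)\le10$ for every $N$. This is (A).

Otherwise a trap exists. By Lemma 4, every trap contains a matching that is not full, and therefore contains no full or bare matching. By Lemma 6, every trap contains the nonempty set of active matchings. So there is exactly one trap, which we call $\mathcal T$.

### 3.2 The trap contains every contested matching

From now on, "component" refers to a connected component of $(A\cup B,E_p)$. A supporting matching is *split* if, for some component $C$, it matches some but not all vertices of $U\cap C$.

**Lemma 8.** *The trap $\mathcal T$ contains a split matching.*

*Proof.* Let $P$ be supporting and not split. Let $\Gamma$ be the union of the components in which $P$ matches a vertex of $U$. Define three matchings:

| | on $\Gamma$ | elsewhere |
|---|---|---|
| $M_P$ | $D$ | $S$ |
| $P^+$ | $P$ | $D$ |
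| $P^-$ | $S$ | $P$ |

Then $P+S+D=M_P+P^++P^-$. Here $P^+$ is full and $P^-$ is bare, so neither defeats a member of $\mathcal T$. Hence
$$\Delta(P,N)\le\Delta(M_P,N)\qquad\text{for all }N\in\mathcal T.\tag{3}$$

Moreover, $M_P$ ties with every supporting matching $N$. Indeed, by Fact 1, replacing $S$ by $N$ on one component gives a supporting matching, which ties with $S$. So $N$ ties with $S$ on each component separately, and likewise with $D$.

Suppose $\mathcal T$ has no split matching. If all its members were supporting, an arc $N\to P$ in $\mathcal T$ would contradict (3). So some $N\in\mathcal T$ is not supporting.

Take $P_0,P_1$ from Fact 3. Then $P_0\in\mathcal T$, so $P_0$ is not split. As $V(P_0)=V(P_1)$, neither is $P_1$, and $M:=M_{P_0}=M_{P_1}$. By (3), $M$ defeats $N$, so $M\in\mathcal T$. Let $N'\in\mathcal T$ defeat $M$. Then
$$0\le\Delta(P_0,N')+\Delta(P_1,N')\le2\Delta(M,N')<0,$$
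a contradiction. ∎

Let $C$ be a component on which some matching is split. Every supporting matching covers equally many vertices of $U\cap C$ on the two sides. So $|U\cap C|=2k$ with $k\ge2$. Let $\mathcal O$ be the set of supporting matchings that match exactly two vertices of $U\cap C$.

By Fact 1, the convex hull $F$ of the supporting matchings is a face of the matching polytope. It consists of the fractional matchings on $E_p$ in which every stable vertex has load $1$.

**Claim 1.** $\mathcal O\subseteq\mathcal T$.

*Proof.* Let $N\in\mathcal O$. If $N$ is unpaired, it is active and so lies in $\mathcal T$. Otherwise the two vertices of $U\cap C$ that it matches are the ends $u,v$ of some $Q_i$.

The average of all supporting matchings is positive on $E_p$, and it gives each vertex of $U$ a load strictly between $0$ and $1$. Take a path in $C$ from $u$ to a vertex $w\in U\setminus\{u,v\}$. Add $\epsilon$ and $-\epsilon$ alternately along it. For small $\epsilon$ this stays in $F$ and changes only the loads of $u$ and $w$. So the loads of $u$ and $v$ are not equal throughout $F$. Hence some supporting matching $L$ matches exactly one of $u,v$.

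Let $K$ be the path of $S\oplus L$ that ends at this vertex, and let $N^*=S\oplus K$. This matching is supporting and unpaired, so it lies in $\mathcal T$. By parity it does not tie with $N$. So $N\in\mathcal T$ by $(\ast)$. ∎

Taking $N$ to be $S$ switched along one augmenting path of $S\oplus D$ in $C$, this proof also shows that contested matchings exist.

**Claim 2.** *The set $\mathcal O\cup\{S\}$ affinely spans $F$.*

*Proof.* Let $g(x)$ be half the total load of $x$ on $U\cap C$. It is an integer at each vertex of $F$. Adjacent vertices of the matching polytope differ by one path or cycle, so their values of $g$ differ by at most $1$. Therefore every vertex of the slice $F\cap\{g=1\}$ is a vertex of $F$, that is, a member of $\mathcal O$.

Since $g(S)=0$ and $g(D)=k\ge2$, the slice meets the relative interior of $F$. So it spans a hyperplane of the affine hull of $F$, and $S$ lies off this hyperplane. ∎

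Let $M$ be a supporting matching outside $\mathcal T$. By Claim 1 and $(\ast)$, it ties with every member of $\mathcal O$. It also ties with $S$. By Claim 2 it ties with every supporting matching, so it is not contested.

The bound of four votes in (B) is Lemma 2(a). This proves Theorem 1 for $r\ge2$.

## 4 Popular Matchings Whose Sizes Differ by at Most One

Now assume $r\le1$. Then $V(D)\setminus V(S)$ is empty or consists of two vertices $u\in A$ and $v\in B$. Every neutral matching has vertex set $V(S)$ or $V(D)$. So margins between neutral matchings are even.

**Lemma 9.** *If $N$ is not supporting, then $d(N)\le3$. If $N$ is fairly popular, then $d(N)\le4$.*

*Proof.* Let $N$ be non-supporting, and take $P_0$ from Fact 3. We show that $d(P_0)\le2$. Suppose $L$ defeats $P_0$. If $L$ is not neutral, we are done. Otherwise, since $L$ matches a vertex outside $V(P_0)$, we have $V(P_0)=V(S)$ and $V(L)=V(D)\ne V(S)$. Lemma 2(c) then applies.

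A fairly popular matching is either popular or defeated by a non-supporting matching. This gives the second claim. ∎

**Lemma 10.** *If $N$ is supporting and $d(N)\ge3$, then $\Delta(L,N)\le2$ for every supporting $L$.*

*Proof.* Suppose $\Delta(L,N)\ge4$. By Lemma 2(b), every edge of $L$ blocks $N$. Supporting matchings are Pareto optimal [12], so $N\oplus L$ has no cycle and no $N$-augmenting path. Hence it is a single path from $u$ to $v$ whose end edges lie in $N$. Its margin is $2|L|-2$, so $|L|\ge3$.

Starting from $u$, insert the first two edges of $L$ on this path into $N$, and remove the three edges they meet. The result defeats $N$ by $2$ and leaves a stable vertex unmatched. So $d(N)\le2$, a contradiction. ∎

### 4.1 A circle of perfect matchings

Let $G^\circ$ be the graph $(V(D),E_p)$. If $r=1$, add the edge $(u,v)$ and rank it last at both ends. By Fact 1, the supporting matchings correspond to the perfect matchings of $G^\circ$, and margins are preserved. Every edge of $G^\circ$ lies in a perfect matching. We call the vertices of $A$ *men* and those of $B$ *women*.

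We use the following consequence of complementary slackness.

$(\dagger)$ *Suppose every edge of a bipartite graph lies in a perfect matching, and all perfect matchings have the same weight. Then the edge weights have the form $\alpha_a+\alpha_b$.*

Let $x$ be the vector of edge probabilities of a popular lottery whose support contains every supporting matching. It is positive on every edge of $G^\circ$. Let $\mathsf{vote}_w(e,x)$ be the expected vote of $w$ for $e$ against this lottery. Every perfect matching of $G^\circ$ ties with $x$. So $(\dagger)$ gives a vector $\alpha$ with
$$\mathsf{vote}_a(e,x)+\mathsf{vote}_b(e,x)=\alpha_a+\alpha_b\qquad\text{for all }e=(a,b).$$

At each vertex, lay out consecutive intervals of lengths $x_e$ on the real line. A man $a$ starts at $(\alpha_a-1)/2$ and goes from his best edge to his worst. A woman $b$ starts at $(-\alpha_b-1)/2$ and goes from her worst edge to her best. The two intervals for $e=(a,b)$ have midpoints
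$$\tfrac12\bigl(\alpha_a-\mathsf{vote}_a(e,x)\bigr)\quad\text{and}\quad\tfrac12\bigl(\mathsf{vote}_b(e,x)-\alpha_b\bigr),$$
which are equal. So each edge has a single open interval $I_e$, and the intervals at each vertex tile a window of length $1$.

Call $t$ a *breakpoint* if it is congruent modulo $1$ to an endpoint of some $I_e$. For every other $t$, the set
$$\pi_t=\{e:\ t\in I_e+\mathbb Z\}$$
is a perfect matching of $G^\circ$. For each edge $e$, fix a point $\tau_e\in I_e$ that is not a breakpoint.

**Lemma 11.** *Let $M$ be a perfect matching of $G^\circ$. For each vertex $w$, let $h_w(t)=\lfloor t-\tau_{e(w)}\rfloor$, where $e(w)$ is the edge of $M$ at $w$. Then for every edge $e=(a,b)$,*
$$h_b(t)-h_a(t)=\tfrac12\mathsf{wt}_M(e)\qquad\text{for all }t\in\overline{I_e}+\mathbb Z.$$
*Moreover, every $\pi_t$ ties with $M$.*

*Proof.* The left side has period $1$, so take $t\in\overline{I_e}$. If $e\in M$, then $h_a=h_b$. Otherwise $h_a(t)$ is $-1$ if $a$ prefers $e$ to $M$, and $0$ if not. Likewise $h_b(t)$ is $0$ if $b$ prefers $e$, and $-1$ if not. This proves the identity.

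Summing over $e\in\pi_t$ gives $\frac12\Delta(\pi_t,M)=\sum_bh_b(t)-\sum_ah_a(t)$. The right side is $0$, because partners in $M$ have equal functions. ∎

### 4.2 Ties around a matching that loses narrowly

**Lemma 12.** *Let $N$ be a perfect matching of $G^\circ$, and let $\Phi$ be the set of perfect matchings of $G^\circ$ that defeat it. Suppose $\Phi\ne\emptyset$ and every member of $\Phi$ wins by exactly $2$. If perfect matchings $M$ and $M'$ both tie with $N$ and with every member of $\Phi$, then $M$ ties with $M'$.*

The idea is to write the weight of each edge of $M'$ as a difference of two time-dependent potentials. We then show that these differences cancel.

*Proof.* **Blocks and links.** The largest weight of a perfect matching under the integer weights $\frac12\mathsf{wt}_N$ is $1$. An integral optimal dual solution therefore has integer slacks $s_e\ge0$ such that, for every perfect matching $L$,
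$$\tfrac12\Delta(L,N)=1-\sum_{e\in L}s_e.$$
Every edge lies in some $\pi_t$, and $\pi_t$ ties with $N$. So every $s_e$ is $0$ or $1$. Let $Z=\{e:s_e=1\}$. Then $\Phi$ is the set of perfect matchings of $G^\circ-Z$. Each of $M$, $M'$ and $\pi_t$ has exactly one edge in $Z$.

Direct every edge from its man to its woman. Contract a member of $\Phi$ in $G^\circ-Z$ and take the strongly connected components in topological order. This partitions the vertices into *blocks* $K_1,\dots,K_q$, each with equally many men and women.

Call an edge *inner* if it is not in $Z$ and has both ends in one block. The inner edges are exactly those that lie in members of $\Phi$. Call every other edge a *link*. A link outside $Z$ goes from an earlier block to a later one. A link is said to *leave* the block of its man and *enter* the block of its woman.

In a perfect matching, each block is entered as often as it is left. So if the matching has exactly one edge in $Z$, its links form a single directed cycle on blocks. This cycle *visits* some blocks in increasing order, and returns from the last to the first along its $Z$-link. The cycle may be a loop.

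**Normalization.** Take the functions $h_w$ of Lemma 11 for $M$. All members of $\Phi$ have weight $0$ under $\mathsf{wt}_M$. By $(\dagger)$, we can add a constant to each $h_w$ to get functions $g_w$ with the following property. For each edge $e=(a,b)$, the difference $g_b-g_a$ equals a constant $f(e)$ on $\overline{I_e}+\mathbb Z$, and $f(e)=0$ if $e$ is inner.

For perfect matchings $L$, the sum $\sum_{e\in L}f(e)$ differs from $\frac12\Delta(L,M)$ by a constant. Both vanish on $\Phi$, so they are equal. It remains to prove that $\sum_{e\in M'}f(e)=0$.

Define the periodic functions
$$J_i(t)=\sum_{b\in K_i\cap B}g_b(t)-\sum_{a\in K_i\cap A}g_a(t).$$
If $\pi_t$ does not visit $K_i$, then $J_i(t)=0$. If $\pi_t$ enters $K_i$ at $b$ and leaves it at $a$, then $J_i(t)=g_b(t)-g_a(t)$. Also $\sum_iJ_i(t)=\frac12\Delta(\pi_t,M)=0$. Define $g'_w$ and $J'_i$ from $M'$ in the same way.

Let $z$ be the $Z$-edge of $M$. Whenever $\pi_t$ visits $K_i$, let $b$ be the woman at which it enters, and set
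$$F_i(t)=g_b(t)-\lfloor t-\tau_z\rfloor+\sum_{j<i}J_j(t).$$
This function also has period $1$. We establish three properties of it.

*(P1) If a link $e\in\pi_t$ goes from $K_i$ to $K_j$, then $f(e)=F_j(t)-F_i(t)$.*

Let $e=(a,b')$, and let $\pi_t$ enter $K_i$ at $b$. We claim that $\sum_{l<j}J_l(t)-\sum_{l<i}J_l(t)=J_i(t)$. If $e\notin Z$, this holds because no block between $K_i$ and $K_j$ is visited. If $e\in Z$, the first sum is $0$ and the second is $-J_i(t)$. Therefore
$$F_j(t)-F_i(t)=g_{b'}(t)-g_b(t)+J_i(t)=g_{b'}(t)-g_a(t)=f(e).$$

*(P2) If $\pi_t$ visits $K_i$ and $t$ is not a breakpoint, then $F_i$ has no jump at $t$.*

Only edges $e\in M$ with $t\equiv\tau_e$ can cause jumps, and such edges lie in $\pi_t$. Let $W=K_1\cup\dots\cup K_{i-1}$. The contributions of $e$ to the three terms of $F_i$ are as follows:

* $+1$ to the first term if $e$ is the link entering $K_i$;
* $-1$ to the second term if $e$ is the $Z$-link;
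* $+1$ to the third term if $e$ enters $W$ from outside, and $-1$ if it leaves $W$.

If $K_i$ is the first block visited, then the link entering it is the $Z$-link, and no link of $\pi_t$ touches $W$. Otherwise the only link of $\pi_t$ entering $W$ from outside is the $Z$-link, and the only one leaving $W$ is the link entering $K_i$. In both cases the contributions of each edge cancel.

*(P3) If $t$ is a breakpoint and $J'_i(t)\ne0$, then $F_i$ is defined on both sides of $t$ and has the same value there.*

None of the functions $g_w,g'_w$ or $\lfloor t-\tau_z\rfloor$ jumps at a breakpoint. Let $\pi^-$ and $\pi^+$ be the matchings just before and just after $t$. Both visit $K_i$, because $J'_i\ne0$ near $t$. Say $\pi^-$ enters at $b^-$ and leaves at $a^-$, and $\pi^+$ enters at $b^+$. We must show that $g_{b^-}(t)=g_{b^+}(t)$, so assume $b^-\ne b^+$.

Starting at $b^-$, follow inner edges alternately from $\pi^+$ and $\pi^-$. This path can end only at $a^-$ or at $b^+$. The values $g_w(t)$ are constant along it, and so are the values $g'_w(t)$. If it ended at $a^-$, we would have $J'_i(t)=g'_{b^-}(t)-g'_{a^-}(t)=0$. So it ends at $b^+$, which proves (P3).

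**Cancellation.** For each block $K_i$ visited by $M'$, let $e_i$ and $e'_i$ be the links of $M'$ that enter and leave it. Apply (P1) to each link $e\in M'$ at time $\tau_e$. Since $f$ vanishes on inner edges,
$$\sum_{e\in M'}f(e)=\sum_i\bigl(F_i(\tau_{e_i})-F_i(\tau_{e'_i})\bigr).$$

A term is zero if $\tau_{e_i}\equiv\tau_{e'_i}\pmod1$. Otherwise these two points cut the circle $\mathbb R/\mathbb Z$ into two arcs. The function $J'_i$ jumps by $+1$ at one point, by $-1$ at the other, and nowhere else. So it is a nonzero constant on at least one of the arcs.

By (P2) and (P3), $F_i$ is constant along that arc. By (P2), it has no jump at either end. So this term is zero as well. ∎

### 4.3 Proofs of Theorems 1 and 2 for $r\le1$

**Lemma 13.** *If $N$ is contested and $d(N)\ge3$, then every contested matching $M$ can be reached from $N$ in fewer than $2n$ steps.*

*Proof.* Let $M'$ be a supporting matching that defeats $M$. By Lemma 10, $N$ satisfies the hypothesis of Lemma 12. So some $L\in\Phi\cup\{N\}$ fails to tie with $M$ or with $M'$. Thus the majority digraph on $\{N,L,M,M'\}$ is weakly connected.

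For each edge of each of these four matchings, choose a matching $\pi_t$ that contains it. This gives $k\le2n$ perfect matchings. Their sum is a $k$-regular bipartite multigraph containing $N+L+M+M'$. By König's theorem, it is also the sum of $k$ perfect matchings that include these four.

The uniform lottery on the latter matchings has the same edge probabilities as the uniform lottery on the chosen $\pi_t$. By Lemma 11, it ties with every supporting matching. By Lemma 3, $N$ and $M$ lie in one strongly connected component of the majority digraph on its support. This support has at most $2n$ matchings. ∎

By Lemma 9, every stranded matching is contested.

Suppose some $N$ is stranded. By Lemma 13 it reaches every contested matching, so all of them are stranded and each reaches all the others. A matching that defeats a stranded matching is itself stranded. So the contested matchings form the only trap, which is (B). By Lemma 10 and parity, each of their defeats is by two votes.

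Suppose instead that no matching is stranded, and let $N$ be contested with $d(N)\ge3$. Follow a voting path from $N$ to a popular matching. By $(\ast)$, the path stays among contested matchings until it moves to a non-supporting one. So some contested $M$ is defeated by a non-supporting matching, and $d(M)\le4$ by Lemma 9. Lemma 13 now gives $d(N)\le2n+3$, which is (A).

Together with Lemma 9 and Section 3, this proves Theorems 1 and 2. ∎

## 5 A Hardness Result

We now prove Theorem 3.

**Membership in NP.** Popularity can be tested in polynomial time by solving a weighted matching problem [3]. The same is true of popularity among maximum matchings. This settles problem 3, and problem 2 by the length bounds in Theorems 1 and 2.

For problem 1, compute $E_p$, which takes polynomial time [12]. By linear optimization over the face $F$ spanned by the supporting matchings, find supporting matchings that affinely span it. If they all tie, there is no contested matching and (A) holds. Otherwise one of them is contested. By Theorem 1, (A) then holds if and only if this matching has a voting path of length at most $2n+3$ to a popular matching.

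**A digraph with paired arcs.** Let $\psi$ be a 3CNF formula with clauses $C_1,\dots,C_k$, where $k\ge2$. We may assume that each variable occurs with both signs and that no clause contains both signs of a variable.

Take nodes $w_0,\dots,w_k$ with $w_k=w_0$. For each occurrence of a literal in $C_j$, add a directed path from $w_{j-1}$ to $w_j$ with new interior nodes. Give this path one arc for each occurrence of the opposite literal in $\psi$. Every two opposite occurrences thus determine a pair of arcs, and these pairs partition the arc set.

A directed cycle chooses one literal from each clause. So $\psi$ is satisfiable if and only if some directed cycle uses at most one arc from each pair.

**The instance $G_0$.** For each node $w$, create a man $c_w$ and a woman $d_w$ who rank each other first. For each pair of arcs $(w,w')$ and $(y,y')$, create the following gadget:

$$\begin{array}{ll}
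p_1:\ q_1\succ d_{y'}\succ q_2\qquad & q_1:\ p_3\succ p_2\succ p_1\\
p_2:\ q_2\succ q_1\succ q_4 & q_2:\ p_1\succ c_w\succ p_2\\
p_3:\ q_3\succ q_4\succ q_1 & q_3:\ p_4\succ c_y\succ p_3\\
p_4:\ q_4\succ d_{w'}\succ q_3 & q_4:\ p_2\succ p_3\succ p_4
\end{array}$$

The four edges leaving the gadget are its *ports*. The node vertices rank their ports in any order.

The gadget has five internal perfect matchings. Four of them combine one of $\{p_1q_1,p_2q_2\}$, $\{p_1q_2,p_2q_1\}$ with one of $\{p_3q_3,p_4q_4\}$, $\{p_3q_4,p_4q_3\}$. The fifth is $\{p_1q_2,p_2q_4,p_3q_1,p_4q_3\}$.

Let $\mathcal P$ be the set of matchings that contain all edges $(c_w,d_w)$ and one of these five matchings in each gadget. For $P\in\mathcal P$, inspection of the lists shows the following.

* Every internal edge of a gadget has weight $0$ under $\mathsf{wt}_P$.
* Every port has weight $0$ or $-2$. Call it *open* in the first case.
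* Exactly one of the ports at $q_2,p_1$ is open, and exactly one of those at $q_3,p_4$ is open. All four combinations occur.

In particular, every $P\in\mathcal P$ is stable.

**Claim 3.** *The formula $\psi$ is satisfiable if and only if, for some $P\in\mathcal P$, some perfect matching $P'\notin\mathcal P$ of $G_0$ uses only edges of weight $0$ under $\mathsf{wt}_P$.*

*Proof.* Suppose such $P$ and $P'$ exist. In each gadget, $P'$ uses equally many ports at men and at women, and it uses only open ports. So it uses no ports, or those at $q_2,p_4$, or those at $q_3,p_1$. The last two cases represent the arcs $(w,w')$ and $(y,y')$, respectively.

The represented arcs form a nonempty set with at most one arc from each pair. At each node, their in-degree equals their out-degree. So they contain a directed cycle, and $\psi$ is satisfiable.

Conversely, take a directed cycle with at most one arc from each pair. Choose $P$ so that the ports for its arcs are open, and put these ports in $P'$. Complete a gadget with $\{p_1q_1,p_2q_4,p_3q_3\}$ if it represents $(w,w')$, and with $\{p_2q_2,p_3q_1,p_4q_4\}$ if it represents $(y,y')$. Let $P'$ agree with $P$ elsewhere. ∎

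**The reduction.** Let $G$ be the disjoint union of $G_0$ and Example 1. Complete all lists by appending the missing neighbors at the end. Let
$$\mathcal X=\{N_j\cup P:\ j\in\mathbb Z_3,\ P\in\mathcal P\}.$$

In Example 1, the only edge that blocks $N_0$ is $(a_2,b_0)$, and the only edge of weight $-2$ is $(a_0,b_1)$. The matchings $N_1,N_2$ are symmetric to $N_0$. So each member of $\mathcal X$ has exactly one blocking edge, and all appended edges have weight $-2$.

By (1), a matching defeats $N_j\cup P$ if and only if it is perfect, contains the blocking edge, and otherwise uses only edges of weight $0$. These are exactly the matchings $N_{j-1}\cup P'$, where $P'$ is a perfect matching of $G_0$ using only edges of weight $0$ under $\mathsf{wt}_P$.

Let $P_0\in\mathcal P$ use the edges $p_iq_i$ in every gadget, and let $N=N_0\cup P_0$. The uniform lottery on the three matchings $N_j\cup P_0$ has the same edge probabilities as a lottery on three stable matchings. So it is popular, and $N$ is contested.

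*Suppose $\psi$ is unsatisfiable.* By Claim 3, no arc leaves $\mathcal X$. Every member of $\mathcal X$ is defeated by a perfect matching. So $N$ reaches neither a popular matching nor a popular maximum matching, and (B) holds.

*Suppose $\psi$ is satisfiable.* Take $P,P'$ from Claim 3, and let $S_0=\{(a_i,b_i):i\in\mathbb Z_3\}$. Then
$$N_0\cup P_0\ \to\ N_2\cup P\ \to\ N_1\cup P'\ \to\ S_0\cup P_0.$$
The last arc is present because $S_0\cup P_0$ is stable and $P'$ uses a port at some $p_1$ or $p_4$. Such a port has weight $-2$ under $\mathsf{wt}_{P_0}$.

All four matchings on this path are perfect. Since $N$ is contested and not stranded, (A) holds by Theorem 1. This proves Theorem 3. ∎

## 6 Conclusions

Majority voting in a marriage instance has at most one trap, and whenever there is one, it contains every supporting matching that is not fairly popular. When the sizes of popular matchings differ by at most one, these are the only stranded matchings. In every instance without a trap, all matchings have short voting paths to popular matchings, but recognizing such instances is NP-complete.

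Two questions remain. Under (A), our bound on the path length is a constant except for contested matchings with $r\le1$, where it is linear in $n$. We do not know if a constant suffices there. Under (B) with $r\ge2$, we have not characterized the stranded matchings completely. The example in Section 1.2 shows that they need not be supporting.
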